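# Optimal Cancellation-Free Regret Bounds for Deterministic Policies in Constrained Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

In constrained Markov decision processes (CMDPs), strong regret is meant to stop an agent from offsetting unsafe episodes by overly cautious ones. The known $\tilde O(\sqrt K)$ bounds over $K$ episodes are attained by randomized policies. But a coin toss between an unsafe and an overly cautious policy is the same cancellation, carried out inside one episode.

We determine the cost of excluding it too: every played policy must be deterministic, and it is compared with the best feasible deterministic policy. In linear CMDPs with arbitrarily many states, the minimax strong regret grows as $\tilde\Theta(K^{2/3})$. In tabular CMDPs with $S$ states, $A$ actions, horizon $H$ and $K\ge SAH^4$, it is
$$\tilde\Theta\Big(\min\big\{\sqrt{S^2AH^3K},\ (SAH^4)^{1/3}K^{2/3}\big\}\Big).$$
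The lower bounds need only one constraint. The $K^{2/3}$ upper bounds come from a single Lagrangian algorithm, need no Slater condition, and are polylogarithmic in the number of constraints. The tabular algorithm runs in polynomial time for any fixed number of constraints.

## 1 Introduction

A CMDP (Altman, 1999) asks an agent to minimize an expected cost while keeping other expected costs below given thresholds. When the CMDP is unknown, one would like the agent to behave well while it learns. Summing signed errors over episodes does not capture this, because a reckless episode and a timid one cancel. Efroni et al. (2020) therefore considered the *strong regret*, which sums the positive parts of the errors, and asked whether Lagrangian algorithms can control it. Müller et al. (2023) gave a first positive answer with the algorithm OptAug-CMDP.

Strong regret leaves one form of cancellation open, since it takes the positive part only after averaging over the agent's own randomization. Consider a car whose controller is picked each morning by a coin toss, between one that leaves the track and one that barely moves. Viewed as a randomized policy, this can have zero strong regret, although no controller that is ever run is acceptable. Such concerns have been raised against mixture policies (Lu et al., 2026) and motivate the study of deterministic ones (McMahan, 2024). They apply to every randomized policy, since each is a lottery over deterministic ones.

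We therefore charge the agent for the deterministic policy that it actually runs. The attainable costs then form a nonconvex set, and strong duality fails. One can still estimate the values of all policies at once, but this costs a factor polynomial in the number of states and gives nothing under function approximation. Our contributions are as follows.

- We propose a Lagrangian algorithm, OptDet-CMDP (Section 3). It follows a deterministic plan, which it may abandon at a price proportional to the probability of the current history. We bound its strong regret by estimation errors of unconstrained problems, on any countable state space (Theorem 4).
- For tabular CMDPs, we obtain the minimax strong regret in all parameters, up to logarithmic factors, for $K\ge SAH^4$. For linear CMDPs, we obtain regret $\tilde O(K^{2/3})$ with no dependence on the number of states.
- We prove that $\sqrt K$ regret is impossible in linear CMDPs, even with constant dimension, constant horizon and one known constraint. The hard instances require no learning at all if either form of cancellation is allowed.

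### 1.1 Related Work

After Müller et al. (2023), primal-dual methods with sublinear strong regret were given by Müller et al. (2024), and with $\tilde O(\sqrt K)$ strong regret by Stradi et al. (2025). Zhou (2026) obtains $\tilde O(\sqrt K)$ strong regret in linear CMDPs without strict feasibility. Liu et al. (2026) show that a nearly optimal, nearly feasible policy can be learned at the unconstrained minimax rate. All of these works use randomized policies.

Planning with deterministic policies in a known CMDP is NP-hard (Feinberg, 2000). McMahan (2024, 2025) gives approximation schemes over history-dependent deterministic policies. We adopt that policy class, and our tabular planner is a version of his method. Montenegro et al. (2025) learn deterministic policies by policy gradients under gradient domination. To our knowledge, the minimax regret of deterministic policies was not known, nor was any sublinear regret bound independent of the number of states.

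Several of our tools are borrowed. Replacing randomization by the randomness of the environment goes back to Dvoretzky et al. (1951). Cotter et al. (2019) relate the error of doing so for classifiers to squared point masses. Our dual update is a best-response scheme as in Miryoosefi et al. (2019). We use the count profiles of Zhang et al. (2024), a bonus in the style of Lee and Oh (2025), and the linear estimates of Jin et al. (2020). Logarithmic dependence on the number of objectives also appears in Wang (2026). The lower bound uses moment matching as in Lepski et al. (1999).

## 2 Background and Problem Formulation

**Notation:** We write $[y]_+=\max\{y,0\}$, and $\nu f=\sum_s\nu(s)f(s)$ for a summable $\nu$ and a bounded $f$. Vector inequalities and additions of scalars to vectors are entrywise.

A CMDP has a finite or countable state space $\mathcal S$, $A$ actions, horizon $H$ and initial state $s_1$. A *row* is a triple $x=(h,s,a)$. It has a next-state distribution $p_x$, a mean objective cost $c_0(x)$, and mean constraint costs $c_1(x),\dots,c_I(x)$, where $I\ge1$. Each visit to $x$ reveals a cost vector in $[0,1]^{I+1}$ and a next state, drawn afresh from a fixed unknown law. The thresholds $\alpha_i\in[0,H]$ are known. We write $V^\pi(c_i)$ for the expected total cost and call $\pi$ feasible if $V^\pi(c_i)\le\alpha_i$ for all $i\ge1$. We study two settings.

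- *Tabular.* There are $S$ states and $X=SAH$ rows. Each $p_x$ has at most $\mathcal N\le S$ nonzero entries, and the bound $\mathcal N$ is known.
- *Linear* (Jin et al., 2020). There are known features $\phi(s,a)\in\mathbb R^d$ with $\|\phi\|_2\le1$ such that $p_x(s')=\phi(s,a)^\top\mu_h(s')$ and $c_i(x)=\phi(s,a)^\top\vartheta_{i,h}$. Here $\|\vartheta_{i,h}\|_2\le\sqrt d$, and $\|\mu_hf\|_2\le\sqrt d$ whenever $|f|\le1$.

For a failure probability $\delta$, let $L=C_0\ln(SAH(I+2)K/\delta)$, where $C_0$ is a large absolute constant. In the linear setting, $d$ replaces $SA$. The notation $\tilde O$ hides constants and powers of $L$.

**Deterministic policies:** A history at step $h$ is a sequence $\tau=(s_1,a_1,\dots,s_h)$, with rows $x_j=(j,s_j,a_j)$. A deterministic policy maps histories to actions. If it is consistent with $\tau$, it reaches $\tau$ with probability $q(\tau)=\prod_{j<h}p_{x_j}(s_{j+1})$. When the policy is clear, $x$ denotes the row that it selects at $\tau$, and $\tau s'$ denotes the next history.

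**Assumption 1.** Some deterministic policy is feasible.

Let $\pi^*$ minimize $V^\pi(c_0)$ among feasible deterministic policies. It exists by compactness in the product topology.

**Problem formulation:** In episode $k=1,\dots,K$, the agent plays a deterministic policy $\pi_k$. Its strong regrets are
$$\mathcal R_{\rm obj}=\sum_{k}\big[V^{\pi_k}(c_0)-V^{\pi^*}(c_0)\big]_+,\qquad \mathcal R_{\rm con}=\max_{i\ge1}\sum_{k}\big[V^{\pi_k}(c_i)-\alpha_i\big]_+ .$$
The agent may use random bits to select $\pi_k$, but it is charged for the policy that it draws.

The benchmark has to be deterministic as well. For example, take $H=1$, two actions with costs $(c_0,c_1)=(0,1)$ and $(1,0)$, and $\alpha_1=1/2$. Every deterministic policy then has error $1/2$ against the randomized optimum.

**Normalization:** We divide by $H$ and append a zero coordinate:
$$\ell(x)=\tfrac1H\big(c_0(x),\dots,c_I(x),0\big),\qquad \theta=\tfrac1H\big(V^{\pi^*}(c_0),\alpha_1,\dots,\alpha_I,0\big).$$
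Only $\theta_0$ is unknown. Let $J^\pi(\tau)\in[0,1]^{I+2}$ be the expected sum of $\ell$ from $\tau$ onward, and let $J^\pi=J^\pi(s_1)$. Define
$$\mathrm{err}(\pi)=\max_i\,(J_i^\pi-\theta_i)\in[0,1].$$
Both regrets are at most $H\sum_k\mathrm{err}(\pi_k)$. Lagrange multipliers $\lambda$ range over the probability simplex $\Lambda\subset\mathbb R^{I+2}$.

## 3 Algorithm and Main Results

OptDet-CMDP has one parameter, $\varepsilon\in[1/K,1/2]$. It works in epochs, during which its estimates are frozen.

**Optimistic estimates:** At the start of an epoch, the agent builds three objects.

1. For each $\lambda\in\Lambda$, values $\hat Q_\lambda(x)\in[0,1]$ for the unconstrained MDP with cost $\lambda^\top\ell$. Let $\hat V_\lambda(h,s)=\min_a\hat Q_\lambda(h,s,a)$ and $\hat V_\lambda(H+1,\cdot)=0$, and let $g_\lambda$ be a deterministic greedy policy. We write $\hat V_\lambda(\tau)$ for the value at the end of $\tau$. In $p_x\hat V_\lambda$, the step is $h+1$.
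2. Finitely supported vectors $\hat p_x\ge0$ of total mass at most one. They define the weight $w(\tau)=\prod_{j<h}\hat p_{x_j}(s_{j+1})$, which estimates $q(\tau)$.
3. A bonus $\beta(\tau,a)\in[0,4/\sqrt\varepsilon]$.

In the *tabular* setting, let $n(x)$ be the largest power of two not exceeding the number of visits to $x$. Let $\hat\ell(x)$ and $\hat p_x$ be the empirical means of the first $n(x)$ samples. All three are zero for unvisited rows. With $b(x)=\min\{1,\sqrt{L/n(x)}\}$, set
$$\hat Q_\lambda(x)=\big[\lambda^\top\hat\ell(x)+\hat p_x\hat V_\lambda-b(x)\big]_+,\qquad \beta(\tau,a)=b(x).$$
The epoch ends after any episode in which some $n(x)$ changes.

In the *linear* setting, let $\phi_j,y_j,s_j'$ be the feature, normalized cost vector and next state seen at step $h$ of past episode $j$. Put $\Sigma_h=\mathrm{Id}+\sum_j\phi_j\phi_j^\top$ and $r(x)=\|\phi(s,a)\|_{\Sigma_h^{-1}}$. The ridge estimates are
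$$\big(\hat\ell(x),\bar p_x\big)=\sum_j\phi(s,a)^\top\Sigma_h^{-1}\phi_j\,\big(y_j,\mathbf 1_{s_j'}\big).$$
Let $\hat p_x$ be the Euclidean projection of $\bar p_x$ onto the nonnegative vectors of mass at most one. Set
$$\hat Q_\lambda(x)=\mathrm{clip}_{[0,1]}\big(\lambda^\top\hat\ell(x)+\bar p_x\hat V_\lambda-dL\,r(x)\big),\qquad \beta(\tau,a)=2\min\{2,\sqrt d L\,r(x)\}\sqrt{w(\tau)/\varepsilon}.$$
The epoch ends once the new data more than double some $\det\Sigma_h$.

**Policy update:** Fix a deterministic policy $\sigma$, called the *plan*. At a history with $w(\tau)\le\varepsilon$, the agent may *release* the plan. It then pays a fictitious price $\kappa(\tau)$ and follows $g_\lambda$ for the rest of the episode. We set
$$\kappa(\tau)=\begin{cases}[\,w(\tau)/\varepsilon-\varepsilon\,]_+&\text{if }w(\tau)\le\varepsilon,\\ 2&\text{otherwise,}\end{cases}$$
where the value 2 serves only as a cap. The time of release is found by optimal stopping. Let $G^\sigma_\lambda=0$ at step $H+1$, and for earlier histories consistent with $\sigma$ let
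$$F_\lambda^\sigma(\tau)=\big[\hat Q_\lambda(x)-\hat V_\lambda(\tau)+\hat p_xG^\sigma_\lambda(\tau\,\cdot)-\beta(\tau,\sigma(\tau))\big]_+,\qquad G_\lambda^\sigma(\tau)=\min\{\kappa(\tau),F^\sigma_\lambda(\tau)\}.\tag{1}$$
The deterministic policy $\pi_\lambda$ follows $\sigma$ and releases at the first history, at a step $h\le H$, with $w(\tau)\le\varepsilon$ and $\kappa(\tau)\le F_\lambda^\sigma(\tau)$. Release is free and immediate once $w(\tau)\le\varepsilon^2$. Hence the plan matters on at most $H/\varepsilon^2$ histories.

**Choosing the plan:** Let $\hat\theta$ be $\theta$ with $\theta_0$ replaced by a guess $\hat\theta_0\in[0,1]$. We call $(\sigma,\hat\theta_0)$ *valid* if $\hat\theta_0\le\theta_0$ and
$$\hat V_\lambda(s_1)+G^\sigma_\lambda(s_1)\le\lambda^\top\hat\theta+2\varepsilon\qquad\text{for all }\lambda\in\Lambda.\tag{2}$$
In the linear setting, the agent takes a pair satisfying (2) with the smallest $\hat\theta_0$. In the tabular setting, it uses Proposition 1 below with $\varsigma=\varepsilon$. If the search fails, it takes any pair.

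**Calibration and rounding:** The agent first plays $T=\lceil L/\varepsilon^2\rceil$ policies $\pi_{\lambda_1},\dots,\pi_{\lambda_T}$ while adjusting the multiplier. Their uniform mixture $\bar\pi$ will be nearly optimal and nearly feasible, but it is randomized.

To round it, consider a history $\tau$ consistent with $\sigma$. Let $\mathcal T(\tau)$ be the set of $t$ for which $\pi_{\lambda_t}$ has not released strictly before $\tau$. Whenever this set is nonempty, draw an independent uniform label $\omega_\tau\in\mathcal T(\tau)$. Given the labels, the deterministic policy $\pi^\omega$ follows $\sigma$ up to the first $\tau$ at which $\pi_{\lambda_t}$ releases for $t=\omega_\tau$. From there on it follows $g_{\lambda_t}$.

> **Algorithm 1: OptDet-CMDP.** In each epoch:
>
> 1. Build the estimates and choose $(\sigma,\hat\theta_0)$. Let $\lambda_1$ be uniform.
> 2. *Calibration phase.* For $t=1,\dots,T$, play $\pi_{\lambda_t}$, observe the normalized total cost vector $Y_t$, and set $\lambda_{t+1}(i)\propto\lambda_t(i)\exp\big(\varepsilon(Y_t(i)-\hat\theta_i)\big)$.
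> 3. *Rounding phase.* In each further episode, draw new labels $\omega$ and play $\pi^\omega$.
>
> The epoch may end in either phase.

We can now state the guarantees. If a prescribed $\varepsilon$ exceeds $1/2$, the corresponding bound is trivial.

**Theorem 1 (Tabular CMDPs).** Under Assumption 1, each of the following holds with probability at least $1-\delta$.

(a) With $\varepsilon=\max\{(X/K)^{1/3},(XH/K)^{1/2}\}$, OptDet-CMDP achieves
$$\mathcal R_{\rm obj}+\mathcal R_{\rm con}=\tilde O\big((SAH^4)^{1/3}K^{2/3}+\sqrt{SAH^4K}\big).$$

(b) The variant in Appendix D.2, which always plays its plan, achieves $\mathcal R_{\rm obj}+\mathcal R_{\rm con}=\tilde O(\sqrt{\mathcal NSAH^3K})$.

**Theorem 2 (Linear CMDPs).** Under Assumption 1 and with $\varepsilon=(d^2H^2/K)^{1/3}$, with probability at least $1-\delta$, OptDet-CMDP achieves
$$\mathcal R_{\rm obj}+\mathcal R_{\rm con}=\tilde O\big((d^2H^5)^{1/3}K^{2/3}+\sqrt{d^3H^4K}\big).$$

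**Theorem 3 (Lower bounds).** There is an absolute constant $c>0$ with the following property. For every agent, there is a CMDP on which $\mathcal R_{\rm obj}+\mathcal R_{\rm con}\ge cR/\ln^{5/2}K$ with probability at least $1/2$, in each of two cases.

(a) Tabular, with $S\ge6$, $A\ge2$, $2\le\mathcal N\le S$, $H\ge\max\{32,4\lceil\log_2S\rceil\}$, $K\ge SAH$, and
$$R=\min\big\{\sqrt{\mathcal NSAH^3K},\ (SAH^4)^{1/3}K^{2/3}\big\}.$$

(b) Linear, with $(d-3)\lfloor H/4\rfloor\ge16$, $K\ge dH$, and $R=(dH^4)^{1/3}K^{2/3}$.

The instances have one constraint, known costs, and a known deterministic policy that is feasible with slack $\Omega(H)$.

For $K\ge SAH^4$, the first term of Theorem 1(a) dominates. The better of the two bounds in Theorem 1 then matches Theorem 3(a), and the two regimes meet at $K=\mathcal N^3SAH$.

**Comparison with OptAug-CMDP:** Müller et al. (2023) obtain the leading term $\sqrt{\mathcal NSAH^4K}$, using randomized policies, a randomized benchmark and a known strictly feasible policy. Whenever the CMDP has a deterministic optimal policy, the two benchmarks agree. Theorem 1(b) then improves their bound by $\sqrt H$ without either resource. By Theorem 3, the factor $\sqrt{\mathcal N}$, which is absent from the unconstrained minimax rate, cannot be removed for deterministic policies.

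Both algorithms add a quadratic term to the Lagrangian. Theirs penalizes constraint violation. Ours is the expected price, roughly $\varepsilon^{-1}\sum q(\tau)^2$ over the release points, and it penalizes randomization that cannot be rounded away.

**Solving the inner problem:** In the tabular setting, define the optimistic cost vector of a deterministic policy by $U^\pi=0$ at step $H+1$ and
$$U^\pi(\tau)=\big[\hat\ell(x)+\hat p_xU^\pi(\tau\,\cdot)-b(x)\big]_+ .\tag{3}$$

**Proposition 1.** Let $\varsigma\ge0$, and suppose that some deterministic $\pi$ has $U^\pi(s_1)\le\theta+\varsigma$. In $A\,(SH/\varepsilon)^{O(I)}$ operations, one can find $(\sigma,\hat\theta_0)$ with $\hat\theta_0\le\theta_0$ and $U^\sigma(s_1)\le\hat\theta+\varsigma+\varepsilon$. For $\varsigma=\varepsilon$, this pair is valid.

The planner is called $O(SAH\log K)$ times. A calibration episode needs one unconstrained dynamic program and one pass over the plan. Every policy played in an epoch is a tree of polynomial size with deterministic Markov policies at its leaves. So the tabular algorithm runs in polynomial time for fixed $I$.

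## 4 Sketch of the Regret Analysis

This section states the steps of the analysis, and the appendix proves them. We measure the estimates of an epoch by their Bellman error and their Euclidean transition error:
$$\zeta(x)=\sup_{\lambda\in\Lambda}\big[\lambda^\top\ell(x)+p_x\hat V_\lambda-\hat Q_\lambda(x)\big]_+,\qquad u(x)=\|\hat p_x-p_x\|_2 .$$
The estimation error along a trajectory is
$$\Xi=\sum_{h=1}^H\Big(\zeta(x_h)+\beta(\tau_h,a_h)+u(x_h)\sqrt{w(\tau_h)/\varepsilon}+Hu(x_h)^2/\varepsilon\Big).$$
A calibration episode has error at most one. In a rounding episode,
$$\mathrm{err}(\pi^\omega)\le\underbrace{\mathrm{err}(\bar\pi)}_{\text{optimization error}}+\underbrace{\|J^{\pi^\omega}-J^{\bar\pi}\|_\infty}_{\text{rounding error}} .$$

### 4.1 Optimization Errors

The plan is chosen from the data, so its values may align with the noise in $\hat p_x$. In general, only an $\ell_1$ bound on $\hat p_x-p_x$ controls this effect, and such a bound depends on the number of states. The option to release limits the effect. Since $0\le G_\lambda^\sigma\le\kappa$ and $\kappa^2\le4w/\varepsilon$, every plan satisfies
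$$\|G^\sigma_\lambda(\tau\,\cdot)\|_2\le2\sqrt{w(\tau)/\varepsilon}.\tag{4}$$
Hence an $\ell_2$ bound suffices. From $n$ samples, the $\ell_2$ error is of order $n^{-1/2}$ on any state space. Balancing $(\varepsilon n)^{-1/2}$ against $\varepsilon$ gives $\varepsilon=n^{-1/3}$, which explains the rate $K^{2/3}$.

Let $P_\lambda$ be the expected price paid by $\pi_\lambda$, and let $\bar P=\frac1T\sum_tP_{\lambda_t}$.

**Lemma 1.** For every plan and every $\lambda\in\Lambda$,
$$\lambda^\top J^{\pi_\lambda}+P_\lambda\le\hat V_\lambda(s_1)+G_\lambda^\sigma(s_1)+2\,\mathbb E^{\pi_\lambda}\Xi .$$

**Lemma 2.** With probability at least $1-\delta/4$, every completed calibration phase with a valid pair satisfies
$$\mathrm{err}(\bar\pi)+\bar P\le5\varepsilon+2\,\mathbb E^{\bar\pi}\Xi .$$

### 4.2 Rounding Errors

Lemma 2 shows that the mixture pays a small price. The price in turn bounds the variance created by fixing the labels.

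**Lemma 3.** Averaged over $\omega$, the trajectory of $\pi^\omega$ has the same law as that of $\bar\pi$. Moreover,
$$\mathbb E_\omega\|J^{\pi^\omega}-J^{\bar\pi}\|_\infty\le5\sqrt L\,\big(\varepsilon+\bar P+\mathbb E^{\bar\pi}\Xi\big).$$

Lemmas 1–3 use neither tabular nor linear structure. They yield the following reduction, in which $M$ is the number of epochs and $\Xi_k$ is the value of $\Xi$ in episode $k$.

**Theorem 4.** Run Algorithm 1 with any estimates of the form 1–3, any rule for ending epochs, and any $L\ge\ln(8(I+2)K/\delta)$. With probability at least $1-\delta/2$, if all chosen pairs are valid, then
$$\sum_{k=1}^K\mathrm{err}(\pi_k)=\tilde O\Big(K\varepsilon+\frac M{\varepsilon^2}+\frac{H^2}\varepsilon+\sum_{k=1}^K\Xi_k\Big).$$

### 4.3 Estimation Errors

**Lemma 4 (Tabular).** We have $M=\tilde O(X)$. With probability at least $1-\delta/2$, all chosen pairs are valid and
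$$\sum_k\Xi_k=\tilde O\big(K\varepsilon+X/\varepsilon^2+XH/\varepsilon+\sqrt{XHK}\big).$$

**Lemma 5 (Linear).** We have $M=\tilde O(dH)$. With probability at least $1-\delta/2$, all chosen pairs are valid and
$$\sum_k\Xi_k=\tilde O\big(dH\sqrt{K/\varepsilon}+d^2H^2/\varepsilon+H\sqrt{d^3K}\big).$$

The optimal power of $H$ in Lemma 4 comes from a telescoping sum. A transition is hard to estimate only if it is far from deterministic, and then it shrinks the weight $w$ in (4) for the rest of the episode.

## 5 Conclusion

We studied strong regret when errors may cancel neither across episodes nor across the agent's coin tosses. A Lagrangian method is rate-optimal for this problem, even though strong duality fails. The optimal rate is $K^{2/3}$ in linear CMDPs, and we identified it in all parameters in tabular CMDPs.

Several questions remain. The tabular bounds are only shown to match for $K\ge SAH^4$. The leading terms in the linear setting differ by $(dH)^{1/3}$, and our plan search there is exhaustive. Finally, Theorem 3 also holds for deterministic Markov policies, whereas our algorithm uses memory within an episode.

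# Appendix

## A Background

We use the following standard facts.

**(F1)** Let $\xi_1,\dots,\xi_K\in[0,R]$ be adapted, with conditional means $m_k$. Each of the inequalities $\sum\xi_k\le2\sum m_k+RL$ and $\sum m_k\le2\sum\xi_k+2RL$ holds with probability at least $1-e^{-L}$.

**(F2)** Martingale differences $D_j$ in $\mathbb R^m$, $m\ge3$, satisfy
$$\mathbb E\Big\|\sum_jD_j\Big\|_\infty^2\le2e\ln m\sum_j\mathbb E\|D_j\|_\infty^2 .$$
This follows from the smoothness inequality $\mathbb E\|\sum D_j\|_r^2\le(r-1)\sum\mathbb E\|D_j\|_r^2$ with $r=2\ln m$ (Pinelis, 1994).

**(F3)** Let $\hat p$ be the empirical distribution of $n$ independent samples from $p$, and fix $s$. Each of
$$\|\hat p-p\|_2\le\sqrt{2(1-\|p\|_2^2)L/n}+L/n,\qquad \big|\sqrt{\hat p(s)}-\sqrt{p(s)}\big|\le\sqrt{L/n}$$
holds with probability at least $1-2e^{-L}$. The first is Bernstein's inequality in Hilbert space (Pinelis, 1994). The second follows from the Chernoff bound.

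**(F4)** Suppose that a class of $[0,1]$-valued functions has, for every $\rho\in(0,1]$, a sup-norm $\rho$-cover of log-cardinality at most $2L^2/\rho^2$. For $n\le K$, $y\ge0$ and an absolute constant $C_1\ge1$,
$$\Pr\Big(\sqrt n\,\sup_f|(\hat p-p)f|>C_1L^2+y\Big)\le e^{-2y^2}.$$
Dudley's entropy integral, truncated at $n^{-1/2}$, bounds the mean, and McDiarmid's inequality gives the tail.

**(F5)** Exponential weights with step size $\varepsilon$, $m$ experts and gains in $[-1,1]$ has regret at most $\ln m/\varepsilon+\varepsilon T/2$ over $T$ rounds.

**(F6)** (Abbasi-Yadkori et al., 2011.) Let $\phi_j$ be predictable with $\|\phi_j\|_2\le1$, let $\eta_j$ be conditionally 1-sub-Gaussian, and let $\Sigma^{(k)}=\mathrm{Id}+\sum_{j<k}\phi_j\phi_j^\top$. Then
$$\mathbb E\Big[\det(\Sigma^{(k)})^{-1/2}\exp\Big(\tfrac12\big\|\textstyle\sum_{j<k}\phi_j\eta_j\big\|^2_{(\Sigma^{(k)})^{-1}}\Big)\Big]\le1 .$$
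Also, $\ln\det\Sigma^{(K+1)}\le d\ln(1+K)$. If $\Sigma$ is refreshed whenever its determinant more than doubles, then $\sum_{k\le K}\|\phi_k\|^2_{\Sigma^{-1}}\le4d\ln(1+K)$.

## B Solving the Inner Optimization Problem

*Proof of Proposition 1.* Evaluate (3) by adding the $S$ successors one at a time. After each addition, and once more at the end, round each coordinate down to a multiple of $\varepsilon/(H(S+1))$. The resulting vector $\tilde U^\pi$ satisfies $U^\pi-\varepsilon\le\tilde U^\pi\le U^\pi$.

The set of vectors $\tilde U^\pi(\tau)$ attainable by deterministic policies depends only on the last step and state of $\tau$. It lies on a grid with $(SH/\varepsilon)^{O(I)}$ points. Continuations after different successors can be chosen independently. So backward induction, adding one successor at a time, computes all these sets within the stated time, along with pointers to policies that attain them.

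Let $\sigma$ minimize $\tilde U_0^\sigma(s_1)$ subject to $\tilde U_i^\sigma(s_1)\le\theta_i+\varsigma$ for $i\ge1$. Set $\hat\theta_0=[\tilde U_0^\sigma(s_1)-\varsigma]_+$. The given $\pi$ is a candidate, so $\hat\theta_0\le\theta_0$ and $U^\sigma(s_1)\le\hat\theta+\varsigma+\varepsilon$. This part holds for any bonus $b\ge0$.

For validity, it remains to show $\hat V_\lambda+G_\lambda^\sigma\le\lambda^\top U^\sigma$. We use backward induction. Put
$$R=\lambda^\top\hat\ell(x)+\hat p_x\big(\hat V_\lambda+G^\sigma_\lambda(\tau\,\cdot)\big)-b(x).$$
The induction hypothesis and (3) give $[R]_+\le\lambda^\top U^\sigma(\tau)$. Since $G_\lambda^\sigma\ge0$, we have $\hat V_\lambda(\tau)\le\hat Q_\lambda(x)\le[R]_+$. Since $\hat Q_\lambda(x)\le\lambda^\top\hat\ell(x)+\hat p_x\hat V_\lambda$, we also have $\hat Q_\lambda(x)+\hat p_xG_\lambda^\sigma(\tau\,\cdot)-b(x)\le R$. By (1), these two bounds give $\hat V_\lambda(\tau)+F_\lambda^\sigma(\tau)\le[R]_+$, which completes the induction. ∎

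## C On-Policy Error Bounds

### C.1 Tabular CMDPs: Proof of Lemma 4

Draw in advance, for each row, an independent sequence of samples to be used at successive visits. Each $n(x)$ changes at most $\iota=1+\lfloor\log_2K\rfloor$ times, so $M\le X\iota+1$.

Write $\bar n=\max\{n,1\}$. At the $j$-th visit to $x$ we have $\bar n(x)\ge j/2$. If $x$ is visited $v_x$ times in total, then
$$\sum_{\text{visits to }x}\frac1{\bar n(x)}\le2(1+\ln K),\qquad\sum_{\text{visits to }x}\frac1{\sqrt{\bar n(x)}}\le3\sqrt{v_x},\qquad\sum_xv_x=HK.\tag{5}$$
For $C_0$ large, each of the three steps below fails with probability at most $\delta/6$.

**Step 1: Validity.** We first replace $\pi^*$ by a policy with few distinct value functions. Among the histories consistent with $\pi^*$, at most $HL/\varepsilon^2$ at steps $h\le H$ have $q(\tau)>\varepsilon^2/L$. Let $\mathcal B$ be the set of minimal histories with $q(\tau)\le\varepsilon^2/L$. Then $|\mathcal B|\le SHL/\varepsilon^2$ and $\sum_{\mathcal B}q(\tau)^2\le\varepsilon^2/L$.

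For $\tau\in\mathcal B$, the vector $J^{\pi^*}(\tau)$ is a convex combination of cost vectors of deterministic Markov policies (Altman, 1999). Independently for each such $\tau$, replace the continuation by a Markov policy drawn from this combination. By Hoeffding's inequality, a given coordinate of $J$ increases by more than $\varepsilon$ with probability at most $e^{-2L}$. So some outcome $\pi^\circ$ satisfies $J^{\pi^\circ}\le\theta+\varepsilon$.

The policy $\pi^\circ$ does not depend on the data. For each $i$, it has at most $2SH^2L/\varepsilon^2$ distinct functions $J_i^{\pi^\circ}(\tau\,\cdot)$. Hoeffding's inequality and a union bound over these functions, the rows and the sample sizes give, in all epochs,
$$\hat\ell(x)+\hat p_xJ^{\pi^\circ}(\tau\,\cdot)-b(x)\le J^{\pi^\circ}(\tau).$$
This is trivial when $b(x)=1$. Backward induction yields $U^{\pi^\circ}(s_1)\le J^{\pi^\circ}\le\theta+\varepsilon$, so Proposition 1 returns a valid pair.

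**Step 2: Transition errors.** Let $\gamma(x)=1-\|\hat p_x\|_\infty$. Then $1-\|p_x\|_2^2\le2(1-\|p_x\|_\infty)\le2(\gamma(x)+u(x))$. By (F3) and a union bound, $u\le2\sqrt{\gamma L/n}+2\sqrt{uL/n}+L/n$ for all visited rows and all epochs. Using $2\sqrt{uL/n}\le u/2+2L/n$, we get
$$u(x)\le4\sqrt{\gamma(x)L/\bar n(x)}+6L/\bar n(x).$$
This also holds for unvisited rows.

On every trajectory, $w(\tau_h)\gamma(x_h)\le w(\tau_h)-w(\tau_{h+1})$. Hence $\sum_hw(\tau_h)\gamma(x_h)\le1$, and the AM–GM inequality gives
$$\sum_hu(x_h)\sqrt{w(\tau_h)/\varepsilon}\le\sum_h\Big(2\varepsilon\,w(\tau_h)\gamma(x_h)+\frac{8L}{\varepsilon^2\bar n(x_h)}\Big)\le2\varepsilon+\sum_h\frac{8L}{\varepsilon^2\bar n(x_h)}.$$
By (5), these terms sum to $\tilde O(K\varepsilon+X/\varepsilon^2)$ over all episodes. Since $u^2\le100L^2/\bar n$, the terms $Hu^2/\varepsilon$ sum to $\tilde O(XH/\varepsilon)$.

**Step 3: Bellman errors.** We have
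$$\zeta(x)\le b(x)+\|\hat\ell(x)-\ell(x)\|_\infty+\sup_\lambda|(\hat p_x-p_x)\hat V_\lambda| .$$
By Hoeffding's inequality and a union bound, the second term is at most $\sqrt{L/\bar n(x)}$. So by (5), the first two terms and the bonus $\beta$ contribute $\tilde O(\sqrt{XHK})$.

For the third term, we use profiles as in Zhang et al. (2024). A *profile* $\mathbf n$ assigns a sample size in $\{0,1,2,4,\dots,2^{\iota-1}\}$ to each row. For a fixed profile, the class $\{\hat V_\lambda(h+1,\cdot):\lambda\in\Lambda\}$ depends only on the samples at steps after $h$.

This class has small covers. Given $\lambda$, let $\lambda'$ be the average of $\lceil L/\rho^2\rceil$ unit vectors drawn from $\lambda$. By Hoeffding's inequality, with positive probability $|(\lambda-\lambda')^\top\hat\ell(x)|\le\rho/H$ for all rows. In that case $\|\hat V_\lambda-\hat V_{\lambda'}\|_\infty\le\rho$. There are at most $(I+2)^{\lceil L/\rho^2\rceil}$ such averages, so (F4) applies. Define
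$$Z_x(\mathbf n)=\Big[\sqrt{n(x)}\,\sup_\lambda|(\hat p_x-p_x)\hat V_\lambda|-C_1L^2\Big]_+^2 .$$
Conditionally on the samples at later steps, $\Pr(Z_x(\mathbf n)>y)\le e^{-2y}$, and therefore $\mathbb Ee^{Z_x(\mathbf n)}\le2$.

The profiles used by the algorithm increase, so they lie in a maximal chain of profiles. There are at most $X^{X\iota}$ maximal chains, each with $X\iota+1$ elements. Fix one, and let $Z_x$ be the maximum of $Z_x(\mathbf n)$ over it. Given the samples at steps after $h$, the variables $Z_x$ at step $h$ are independent, and those at later steps are determined. Integrating out steps $1,\dots,H$ in turn gives
$$\mathbb E\exp\Big(\sum_xZ_x\Big)\le(2X\iota+2)^X.$$
By Markov's inequality and a union bound over chains, $\sum_xZ_x=O(XL^2)$ for the realized chain. By (5) and Cauchy–Schwarz, the third term sums to at most
$$3\sum_x\big(C_1L^2+\sqrt{Z_x}\big)\sqrt{v_x}=\tilde O(\sqrt{XHK}).\qquad∎$$

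### C.2 Linear CMDPs: Proof of Lemma 5

The bound on $M$ follows from (F6). For $|f|\le1$, put $\xi_f=\sum_j\phi_j(f(s_j')-p_{x_j}f)$, where $x_j$ is the row visited at step $h$ of episode $j$. Then $(\bar p_x-p_x)f=\phi(s,a)^\top\Sigma_h^{-1}(\xi_f-\mu_hf)$, so
$$|(\bar p_x-p_x)f|\le r(x)\big(\|\xi_f\|_{\Sigma_h^{-1}}+\sqrt d\big).\tag{6}$$
For $C_0$ large, the concentration statements below hold together with probability at least $1-\delta/2$.

**Bellman errors.** For every $\lambda$, the function $\hat V_\lambda(h,\cdot)$ has the form
$$\min_a\mathrm{clip}_{[0,1]}\big(\phi(\cdot,a)^\top v-dL\|\phi(\cdot,a)\|_{\Sigma^{-1}}\big),\qquad\|v\|_2\le2K,\quad\Sigma\succeq\mathrm{Id}.$$
Discretizing $v$ and $\Sigma^{-1}$ gives a sup-norm $1/K$-cover of log-cardinality $O(d^2L)$ (Jin et al., 2020, Lemma D.6). By (F6) and a union bound, $\|\xi_f\|_{\Sigma_h^{-1}}=O(d\sqrt L)$ for all such $f$, all steps and all episodes. The same argument applies to each cost coordinate, without a cover. By (6),
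$$\big|\lambda^\top(\hat\ell(x)-\ell(x))+(\bar p_x-p_x)\hat V_\lambda\big|\le dL\,r(x)\qquad\text{for all }\lambda,x.$$
Consequently,
$$\hat Q_\lambda(x)\le\lambda^\top\ell(x)+p_x\hat V_\lambda.\tag{7}$$
By induction, the right side of (7) is at most one, so the upper clipping is inactive. Hence $\zeta(x)\le2dL\,r(x)$.

**Transition errors.** Let $f$ have independent uniform signs as entries. Then $\|\bar p_x-p_x\|_2^2=\mathbb E_f((\bar p_x-p_x)f)^2$. Average the first inequality of (F6) over $f$, and use Jensen's inequality to move $\mathbb E_f$ into the exponent. Markov's inequality and a union bound over steps and episodes then give
$$\mathbb E_f\|\xi_f\|^2_{\Sigma_h^{-1}}\le d\ln(1+K)+2L .$$
Projection does not increase the distance to $p_x$. So (6) yields $u(x)\le\min\{2,\sqrt dL\,r(x)\}$.

**Validity.** Let $G=G_\lambda^{\pi^*}$. By (4) and the last bound, $\hat p_xG(\tau\,\cdot)-\beta(\tau,\pi^*(\tau))\le p_xG(\tau\,\cdot)$. Together with (1) and (7), this gives
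$$\hat V_\lambda(\tau)+G(\tau)\le\hat Q_\lambda(x)+p_xG(\tau\,\cdot)\le\lambda^\top\ell(x)+p_x\big(\hat V_\lambda+G(\tau\,\cdot)\big).$$
By backward induction, $\hat V_\lambda(s_1)+G(s_1)\le\lambda^\top J^{\pi^*}\le\lambda^\top\theta$. So $(\pi^*,\theta_0)$ satisfies (2). There are only finitely many distinct plans on the histories with $w>\varepsilon^2$. Thus the smallest guess is attained, and it is at most $\theta_0$.

**Summation.** By (F6), $\sum_{k,h}r^2=\tilde O(dH)$ along the played trajectories, and so $\sum_{k,h}r=\tilde O(H\sqrt{dK})$. Substituting these into the bounds on $\zeta$, $\beta$ and $u$, and using $w\le1$, proves the lemma. ∎

## D Omitted Proofs for Section 3

### D.1 Proofs of Theorems 1(a) and 2

In the tabular case, the choice of $\varepsilon$ makes each of $X/\varepsilon^2$, $XH/\varepsilon$, $H^2/\varepsilon$ and $\sqrt{XHK}$ at most $K\varepsilon$. Theorem 4 and Lemma 4 give $\sum_k\mathrm{err}(\pi_k)=\tilde O(K\varepsilon)$.

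In the linear case, each of $dH/\varepsilon^2$, $dH\sqrt{K/\varepsilon}$ and $d^2H^2/\varepsilon$ is at most $K\varepsilon$. Theorem 4 and Lemma 5 give $\sum_k\mathrm{err}(\pi_k)=\tilde O(K\varepsilon+H\sqrt{d^3K})$.

Multiplying by $H$ proves both claims. ∎

### D.2 Proof of Theorem 1(b)

Use the tabular estimates with $\varepsilon=\sqrt{\mathcal NX/K}$ and $b(x)=\min\{1,3\mathcal NL/(\varepsilon n(x))\}$. Throughout each epoch, play the plan given by Proposition 1 with $\varsigma=3\varepsilon$.

Let $\psi(y)=y-\varepsilon y^2$, so that $1-2\varepsilon\le\psi'\le1$ on $[0,1]$. For distributions $\mu,\nu$, let $\mathsf h^2=\sum_s(\sqrt{\mu(s)}-\sqrt{\nu(s)})^2$. Write $\mu-\nu=(\sqrt\mu-\sqrt\nu)^2+2\sqrt\nu(\sqrt\mu-\sqrt\nu)$ and integrate $f-\nu f$, where $0\le f\le1$. This gives
$$|\mu f-\nu f|\le\mathsf h^2+2\mathsf h\sqrt{\mathrm{Var}_\nu f}\le\varepsilon\mathrm{Var}_\nu f+2\mathsf h^2/\varepsilon .$$
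Hence $\nu\psi(f)=\psi(\nu f)-\varepsilon\mathrm{Var}_\nu f\le\psi(\mu f)+2\mathsf h^2/\varepsilon$.

By (F3) and Hoeffding's inequality, with probability at least $1-\delta/2$, all visited rows satisfy
$$\mathsf h^2(p_x,\hat p_x)\le\mathcal NL/n(x),\qquad\|\hat\ell(x)-\ell(x)\|_\infty\le\varepsilon/H+L/(\varepsilon n(x)).$$
Let $(l,\nu)$ and $(l',\mu)$ be $(\ell_i(x),p_x)$ and $(\hat\ell_i(x),\hat p_x)$, in either order. For $0\le f\le1-1/H$, we obtain
$$l+\nu\psi(f)\le\psi(l'+\mu f)+3\varepsilon/H+b(x).\tag{8}$$
This is trivial when $b(x)=1$.

First take $\nu=\hat p_x$ and $f=J_i^{\pi^*}(\tau\,\cdot)$. Backward induction gives $U_i^{\pi^*}(\tau)\le\psi(J_i^{\pi^*}(\tau))+3\varepsilon(H+1-h)/H$. So Proposition 1 applies, and $U^\sigma(s_1)\le\theta+4\varepsilon$.

Next take $\nu=p_x$ and $f=U_i^\sigma(\tau\,\cdot)$. Then (8) and (3) give
$$\ell_i(x)+p_x\psi(f)\le\psi(U_i^\sigma(\tau))+3\varepsilon/H+2b(x).$$
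Telescoping along the trajectory yields $\mathrm{err}(\sigma)\le7\varepsilon+2\,\mathbb E^\sigma\sum_hb(x_h)$. By (F1) and (5), the sum over episodes is $\tilde O(K\varepsilon+\mathcal NX/\varepsilon)=\tilde O(\sqrt{\mathcal NXK})$. Multiplying by $H$ completes the proof. ∎

### D.3 Proof of Theorem 3

**The instances.** Let $H_0=\lfloor H/4\rfloor$, and number the actions $0,\dots,A-1$. The states are *gates* $0,\dots,S_0-1$, *cells* $(j,\pm)$ for $j=1,\dots,m$, and two absorbing states, *in* and *out*. The agent starts at gate 0.

- In the first $H_0$ steps, action $a$ moves gate $i$ to gate $2i+(a\bmod2)$ modulo $S_0$. Every gate can be reached if $2^{H_0}\ge S_0$.
- In the next $H_0$ steps, action 0 stays at the gate. The other gate rows at these steps are called *arms*. There are $N=S_0(A-1)H_0$ of them. Arm $x$ leads to cell $(j,\pm)$ with probability $(1\pm\eta z_{x,j})/(2m)$, where $z_{x,j}\in[-1,1]$ is unknown.
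- At a cell, action 0 leads to *out* and all other actions lead to *in*. After step $2H_0$, gates lead to *out*.
- In the last $H_0$ steps, *out* has objective cost one and *in* has constraint cost one. No other costs are incurred.

A policy that reaches *in* with probability $y$ has objective cost $H_0(1-y)$ and constraint cost $H_0y$. The threshold is $\alpha_1=H_0(1+\eta)/2$, so always going to *out* has slack at least $H_0/2$.

For (a), take $S_0=\lfloor S/2\rfloor-1$ and $m\le m_{\max}=\lfloor\min\{\mathcal N,S_0\}/2\rfloor$, and pad with unreachable states. Then $N=\Theta(SAH)$ and $m_{\max}=\Theta(\mathcal N)$.

For (b), take $S_0=1$, $A=d-2$ and $m_{\max}=\infty$. Give each action at the gate its own unit vector as feature. Give every other state-action pair one of the two remaining unit vectors, according to whether it leads to *in* or *out*. Cells are unreachable in the last $H_0$ steps, so the costs can be taken linear in these features. This is a linear CMDP with $N=\Theta(dH)$.

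In both cases $16\le N\le K$. Set $n=\lfloor8K/N\rfloor\le K/2$. We will choose $m\le n^{1/3}$ and set $\eta=\frac1{16}\sqrt{m/n}$, so that $\eta\le1/(4m)$.

**The constraint limits the number of cells.** A deterministic policy selects at most one arm and a set of cells to send to *in*. Let $\bar z_x=\frac1m\sum_j|z_{x,j}|$. With arm $x$ and at most $m$ cells, the largest possible $y$ is $(1+\eta\bar z_x)/2$. It is attained by taking the heavier cell of each pair, and this policy is feasible. With more than $m$ cells,
$$y-\frac{1+\eta}2\ge\frac{(m+1)(1-\eta)}{2m}-\frac{1+\eta}2=\frac{1-\eta}{2m}-\eta\ge\frac\eta2 .$$
Suppose that, for some arm $x^*$ and some $\gamma\in(0,1]$,
$$\bar z_{x^*}\ge\bar z_x+\gamma\qquad\text{for all }x\ne x^*.\tag{9}$$
Then every episode that does not use $x^*$ adds at least $H_0\eta\gamma/2$ to $\mathcal R_{\rm obj}+\mathcal R_{\rm con}$.

**The best arm is hard to detect.** Let $\nu_0,\nu_1$ be distributions on $[-1,1]$ whose moments of order less than $D$ agree, where $16^{D-1}\ge m$. Under $\mathbb P_0$, all $z_{x,j}$ are drawn independently from $\nu_0$. Let $x^*$ be an arm that is used at most $K/N$ times in expectation under $\mathbb P_0$. Under $\mathbb P_1$, the parameters of $x^*$ are drawn from $\nu_1$ instead.

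Consider the first $n$ samples of $x^*$. Their pair indices $j$ are uniform under both measures. Condition on these indices, and let $n_j$ be the count of pair $j$. The sign sequences of different pairs are then independent. Under $\nu_i$, the signs $\xi_1,\dots,\xi_{n_j}$ of pair $j$ have the following density relative to uniform signs:
$$\mathbb E_{z\sim\nu_i}\prod_t(1+\eta z\xi_t)=\sum_{B\subseteq\{1,\dots,n_j\}}\eta^{|B|}\,\mathbb E_{\nu_i}\big[z^{|B|}\big]\prod_{t\in B}\xi_t .$$
By Cauchy–Schwarz and Parseval's identity, the total variation distance for this pair is at most $\big(\sum_{l\ge D}\binom{n_j}l\eta^{2l}\big)^{1/2}$. Now sum over the pairs, apply Jensen's inequality, and use $\mathbb E\binom{n_j}l\le(n/m)^l$. The two laws of the $n$ samples are at distance at most
$$m\Big(\sum_{l\ge D}256^{-l}\Big)^{1/2}\le2m\,16^{-D}\le\tfrac18 .$$

The event that $x^*$ is used more than $n$ times is determined by these $n$ samples, the samples of the other arms, and the agent's random bits. By Markov's inequality, its $\mathbb P_0$-probability is at most $1/8$. So its $\mathbb P_1$-probability is at most $1/4$.

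Suppose that (9) has $\mathbb P_1$-probability at least $3/4$. Then, with $\mathbb P_1$-probability at least $1/2$,
$$\mathcal R_{\rm obj}+\mathcal R_{\rm con}\ge KH_0\eta\gamma/4=\Omega\big(\gamma H\sqrt{mNK}\big).\tag{10}$$
By averaging, the same holds for some fixed instance.

**The priors.** Let $m^*=\min\{m_{\max},\lfloor n^{1/3}\rfloor\}$, $D=2\lceil\ln K\rceil$ and $m_0=2D^4\ln(4N)=O(\ln^5K)$.

Suppose first that $m^*\ge m_0$, and take $m=m^*$. Let $z$ be the mean of $D$ uniform signs, conditioned on their product being $+1$ or $-1$. Any $D-1$ of the signs are independent and uniform in both cases, so the moments of order less than $D$ agree. The two values of $\mathbb E|z|$ differ by
$$\frac{2}{D\,2^D}\Big|\sum_{l=0}^D(-1)^l\binom Dl|D-2l|\Big|=\frac2D\cdot\frac1{2^{D-2}}\binom{D-2}{D/2-1}\ge\frac2{D^2}.$$
The equality holds because $\sum_{l<D/2}(-1)^l\binom Dl(D/2-l)$ is the coefficient of $t^{D/2-1}$ in $(1-t)^D(1-t)^{-2}$. Let $\nu_1$ be the law with the larger value and $\nu_0$ the other. By Hoeffding's inequality, (9) holds with $\gamma=D^{-2}$, except with probability at most $Ne^{-m/(2D^4)}\le1/4$.

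If $m^*<m_0$, take instead $m=D=\gamma=1$, and let $\nu_0$ and $\nu_1$ be the point masses at 0 and 1. Then (9) holds surely.

In both cases, (10) is $\Omega(H\sqrt{m^*NK}/\ln^{5/2}K)$. Finally,
$$\sqrt{m^*NK}=\Theta\big(\min\{\sqrt{m_{\max}NK},\ N^{1/3}K^{2/3}\}\big),$$
which proves (a) and (b). ∎

**Remark.** On these instances, the randomized policy that picks any arm and enters *in* with probability $(1+\eta)/2$ has zero strong regret. Alternating between "all *in*" and "all *out*" in the same proportion keeps the signed regrets at most $H$. Neither strategy uses any data. The whole lower bound is therefore the cost of forbidding cancellations. Also, every deterministic policy here is equivalent to a Markov one, so the bound applies to that class too.

## E Omitted Proofs for Section 4

### E.1 Proof of Lemma 1

Write $G=G_\lambda^\sigma$ and $F=F_\lambda^\sigma$. Let $\tau$ be a history reached with no earlier release. Let $W(\tau)$ be the expected remaining cost $\lambda^\top\ell$ of $\pi_\lambda$ plus its expected price. Both parts are at most one, so $W(\tau)\le2$. Let $E(\tau)$ be the expected sum of the remaining terms of $\Xi$. We show by backward induction that
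$$W(\tau)\le\hat V_\lambda(\tau)+G(\tau)+2E(\tau).$$
At step $H+1$, both sides vanish. At earlier steps there are three cases.

*The policy releases at $\tau$.* It pays $\kappa(\tau)=G(\tau)$. Each row $x'=(h',s',a')$ chosen from then on is greedy, so $\lambda^\top\ell(x')+p_{x'}\hat V_\lambda\le\hat V_\lambda(h',s')+\zeta(x')$. Telescoping gives the claim.

*It does not release, and $G(\tau)=2$.* The claim follows from $W(\tau)\le2$.

*It does not release, and $G(\tau)<2$.* Then $G(\tau)=F(\tau)$. Using the induction hypothesis, the definition of $\zeta$ together with (4), and then (1), we get
$$\begin{aligned}W(\tau)&\le\lambda^\top\ell(x)+p_x\hat V_\lambda+p_xG(\tau\,\cdot)+2p_xE(\tau\,\cdot)\\&\le\hat Q_\lambda(x)+\zeta(x)+\hat p_xG(\tau\,\cdot)+2u(x)\sqrt{w(\tau)/\varepsilon}+2p_xE(\tau\,\cdot)\\&\le\hat V_\lambda(\tau)+F(\tau)+\beta(\tau,\sigma(\tau))+\zeta(x)+2u(x)\sqrt{w(\tau)/\varepsilon}+2p_xE(\tau\,\cdot).\end{aligned}$$
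This is at most $\hat V_\lambda(\tau)+G(\tau)+2E(\tau)$. ∎

### E.2 Proof of Lemma 2

By (F5), for each $i$,
$$\frac1T\sum_t\big(Y_t(i)-\hat\theta_i\big)\le\frac1T\sum_t\lambda_t^\top(Y_t-\hat\theta)+\tfrac32\varepsilon .$$
The variable $Y_t(i)-\lambda_t^\top Y_t$ lies in $[-1,1]$, and $Y_t$ has conditional mean $J^{\pi_{\lambda_t}}$. Apply the Azuma–Hoeffding inequality, stopping the martingale if the epoch ends early. Take a union bound over $i$ and over the starting episode. Except with probability $K(I+2)e^{-L}\le\delta/4$, all completed phases then satisfy
$$J_i^{\bar\pi}-\hat\theta_i\le\frac1T\sum_t\lambda_t^\top\big(J^{\pi_{\lambda_t}}-\hat\theta\big)+3\varepsilon\qquad\text{for all }i.$$
By Lemma 1 and (2), the right side is at most $5\varepsilon-\bar P+2\,\mathbb E^{\bar\pi}\Xi$. Since $\hat\theta\le\theta$, maximizing over $i$ proves the lemma. ∎

### E.3 Proof of Lemma 3

**The law of the trajectory.** Given no earlier release, the labels cause no release at $\tau$ with probability $|\mathcal T(\tau s')|/|\mathcal T(\tau)|$. This ratio does not depend on $s'$, and the ratios telescope along a history. So the probability of no release before $\tau$ is $|\mathcal T(\tau)|/T$. For each $t$ such that $\pi_{\lambda_t}$ releases at $\tau$, the policy $\pi^\omega$ therefore releases at $\tau$ with label $t$ with probability $1/T$. The same is true of $\bar\pi$, which proves the first claim.

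**The variance.** Reveal the labels one at a time, each history after its prefixes. Let $D_\tau$ be the increments of the Doob martingale of $J^{\pi^\omega}$. If the labels already revealed cause a release before $\tau$, then $D_\tau=0$. Otherwise $D_\tau=q(\tau)(R_\tau-\mathbb ER_\tau)$, where $R_\tau\in[0,1]^{I+2}$ is the expected remaining cost given $\omega_\tau$.

The vector $R_\tau$ takes the same value for all labels that do not release at $\tau$. So if release has conditional probability $\rho$, then
$$\mathbb E\|R_\tau-\mathbb ER_\tau\|_\infty^2\le\rho+(1-\rho)\rho^2\le2\rho .$$
Let $\mathcal B_t$ be the set of histories at which $\pi_{\lambda_t}$ releases. By (F2), and bounded martingale convergence if $\mathcal S$ is infinite,
$$\mathbb E_\omega\|J^{\pi^\omega}-J^{\bar\pi}\|_\infty^2\le4eL\,v,\qquad v=\frac1T\sum_t\sum_{\tau\in\mathcal B_t}q(\tau)^2 .\tag{11}$$

**From the price to the variance.** We use $q^2\le2qw+(q-w)^2$. At a release point, $w\le\varepsilon\kappa+\varepsilon^2$. Hence
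$$\sum_{\tau\in\mathcal B_t}q(\tau)w(\tau)\le\varepsilon P_{\lambda_t}+\varepsilon^2 .$$

For the second term, let $q(\tau'|\tau)$ and $w(\tau'|\tau)$ be the products of $p$ and of $\hat p$ along the path from $\tau$ to $\tau'$. Let $\Gamma(\tau)$ be the Euclidean norm of their difference, taken over the $\tau'\in\mathcal B_t$ that equal or extend $\tau$. It vanishes on $\mathcal B_t$ and at step $H+1$. Before release, for $\tau'$ equal to or extending $\tau s'$,
$$q(\tau'|\tau)-w(\tau'|\tau)=p_x(s')\big(q(\tau'|\tau s')-w(\tau'|\tau s')\big)+\big(p_x(s')-\hat p_x(s')\big)\,w(\tau'|\tau s').$$
No element of $\mathcal B_t$ extends another, so $\sum_{\tau'}w(\tau'|\tau s')^2\le1$. The triangle inequality gives $\Gamma(\tau)\le p_x\Gamma(\tau\,\cdot)+u(x)$. Therefore
$$\sum_{\tau\in\mathcal B_t}(q(\tau)-w(\tau))^2=\Gamma(s_1)^2\le\Big(\mathbb E^{\pi_{\lambda_t}}\sum_hu(x_h)\Big)^2\le H\,\mathbb E^{\pi_{\lambda_t}}\sum_hu(x_h)^2\le\varepsilon\,\mathbb E^{\pi_{\lambda_t}}\Xi .$$
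Averaging over $t$ gives $v\le\varepsilon(2\bar P+2\varepsilon+\mathbb E^{\bar\pi}\Xi)$. The lemma follows from (11) and $\sqrt v\le(\varepsilon+v/\varepsilon)/2$. ∎

### E.4 Proof of Theorem 4

The calibration episodes contribute at most $MT$. Let $\mathbb E_k$ denote expectation given everything before the labels of episode $k$ are drawn. Whether $k$ is a rounding episode is known at that time.

Suppose that the event of Lemma 2 holds and that all pairs are valid. Both $\mathrm{err}(\bar\pi)$ and $\bar P$ are nonnegative, so Lemma 2 bounds each of them. With Lemma 3, every rounding episode satisfies
$$\mathbb E_k\,\mathrm{err}(\pi_k)\le O(\sqrt L)\,\big(\varepsilon+\mathbb E_k\Xi_k\big).$$
We have $\mathrm{err}(\pi_k)\le1$. Since $\zeta,u\le2$ and $\beta\le4/\sqrt\varepsilon$, we also have $\Xi_k\le12H^2/\varepsilon$. Apply the first part of (F1) to $\mathrm{err}(\pi_k)$ and the second part to $\Xi_k$, both restricted to rounding episodes. With total probability at least $1-\delta/2$,
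$$\sum_k\mathrm{err}(\pi_k)\le MT+L+O(\sqrt L)\Big(K\varepsilon+\sum_k\Xi_k+H^2L/\varepsilon\Big).$$
Since $T=\lceil L/\varepsilon^2\rceil$, this is the stated bound. ∎
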